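\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\D}{\Delta}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\title{\LARGE \bf
A Projection Proof of the Hard IQC Theorem\\ with Infinite-Dimensional Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Hard Integral Quadratic Constraints (IQCs) certify stability of a well-posed feedback loop by strictly separating the graphs of its two subsystems, one of which is bounded. Talitckii, Seiler and Peet gave such a theorem for infinite-dimensional signals and incrementally bounded multipliers. The usual proofs lead to a quadratic inequality for the norm of the loop signal, which must then be solved. In this paper, we give a shorter proof in which a single orthogonal projection yields the gain bound directly, with a smaller constant. Like the original proof, ours requires the multiplier to map zero to zero. This condition is missing from the original statement. We show by example that the statement is false without it, and we prove a bound which holds in its absence.
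\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The small-gain, passivity and conic sector theorems~\cite{zames} deduce stability of a feedback loop from one quadratic inequality for each subsystem. Safonov~\cite{safonov} and Teel~\cite{teel} identified the principle behind these results: the external input is the difference between a point on the graph of one subsystem and a point on the inverse graph of the other. If the graphs move apart away from the origin, a small input cannot sustain a large loop signal.

Integral Quadratic Constraints (IQCs), as formulated by Megretski and Rantzer~\cite{mr}, separate the graphs by a quadratic form with a dynamic multiplier. When the constraints are hard, meaning that they hold on every finite horizon, no homotopy argument is needed~\cite{seiler,carrasco,khong}. Building on~\cite{teel,khong}, Talitckii, Seiler and Peet~\cite[Thm.~6]{tsp} extended the hard IQC theorem to infinite-dimensional channels and applied it to delayed and partial differential equations.

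The proofs of such theorems known to us share a plan. The two constraints are subtracted and the difference is expanded, which gives an inequality
\begin{equation}\label{eqn:old}
\varepsilon s^2\le A\,s\,r+B\,r^2
\end{equation}
between the size $s$ of the loop signal and the size $r$ of the input. A second stage then extracts a gain from~\eqref{eqn:old}. In~\cite{tsp}, and in the short proof of Cyrus and Lessard for static constraints~\cite[Sec.~2.1]{cyrus}, this is done by completing a square. In the quadratic continuity argument of~\cite[Lemmas~6 and~7]{chaffey}, which follows~\cite{rm,freeman}, it is done by Young's inequality with a weight matched to $\varepsilon$.

The purpose of this paper is to remove the term $Br^2$, and the second stage with it. The observation we use is that a quadratic form which is nonnegative at a point is nonnegative on the whole line spanned by that point. We may therefore replace the point on the uncertain graph by the point of this line closest to the nominal signal. The replacement is no longer than the nominal signal, and so we obtain $\varepsilon s^2\le A\,s\,r$ at once.

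The underlying geometry is classical. Projections and angles between graphs appear in the gap metric theory of linear systems~\cite{fgs}, and our estimate for quadratic forms also follows from the bound on the change of a Rayleigh quotient by the sine of an angle~\cite{ka}. Our contribution is the use of this geometry to prove the IQC theorem. The proof relies on none of the results cited above.

We proceed in three steps. First, we prove the theorem of~\cite{tsp} for a well-posed loop with a bounded nominal system and an incrementally bounded multiplier $\Psi$ with $\Psi 0=0$. The last condition is used, but not stated, in~\cite{tsp}. Next, we derive the bound which remains when $\Psi0\neq0$. Finally, two examples show that the numerical factor in our gain is optimal and that stability can fail when $\Psi0\neq0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and Signal Spaces}

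\paragraph{Notation}
Let $\mbf H$ be a real Hilbert space. We write $\mbf L_{\mbf H}$ for the Hilbert space of square-integrable signals $\mbf x:[0,\infty)\to\mbf H$, with
\[
\ip{\mbf x}{\mbf y}=\int_0^\infty\ip{\mbf x(t)}{\mbf y(t)}_{\mbf H}dt,
\qquad \norm{\mbf x}^2=\ip{\mbf x}{\mbf x}.
\]
The truncation $P_T\mbf x$ agrees with $\mbf x$ on $[0,T]$ and vanishes afterwards. The extended space $\mbf L_{e,\mbf H}$ consists of the signals whose truncations all lie in $\mbf L_{\mbf H}$, and we set $\norm{\mbf x}_T:=\norm{P_T\mbf x}$. Stacked signals take values in the orthogonal direct sum.

Throughout, $\mbf U,\mbf V,\mbf W$ are arbitrary real Hilbert spaces. In~\cite{tsp}, $\mbf U$ and $\mbf V$ have the form $\R^{n_1}\times L_2^{n_2}[a,b]$, and $\mbf W=\mbf V\oplus\mbf U$.

\paragraph{Operators}
Operators between extended spaces may be nonlinear.

\begin{defn}\label{def:bounded}
Let $C_F\geq0$. An operator $F$ between extended spaces is
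\begin{enumerate}
\item \textbf{Bounded} by $C_F$ if $\norm{F\mbf x}_T\le C_F\norm{\mbf x}_T$ for all $\mbf x$ and all $T>0$.
\item \textbf{Incrementally bounded} by $C_F$ if $\norm{F\mbf x-F\mbf y}_T\le C_F\norm{\mbf x-\mbf y}_T$ for all $\mbf x,\mbf y$ and all $T>0$.
\item \textbf{Causal} if $P_TF=P_TFP_T$ for all $T>0$.
\end{enumerate}
\end{defn}

A bounded linear operator $\mcl K$ on $\mbf W$, not necessarily self-adjoint, acts on signals by $(M_{\mcl K}\mbf z)(t):=\mcl K\mbf z(t)$. The operator $M_{\mcl K}$ commutes with $P_T$ and has norm at most $\norm{\mcl K}$ on $\mbf L_{\mbf W}$. Its quadratic form is
\[
q(\mbf z):=\ip{\mbf z}{M_{\mcl K}\mbf z},\qquad \mbf z\in\mbf L_{\mbf W}.
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Feedback Interconnections and Hard IQCs}

We now recall the framework of~\cite{tsp}. For $G:\mbf L_{e,\mbf U}\to\mbf L_{e,\mbf V}$ and $\D:\mbf L_{e,\mbf V}\to\mbf L_{e,\mbf U}$, the interconnection $[G,\D]$ is the pair of equations
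\begin{equation}\label{eqn:loop}
\mbf v=G\mbf u+\f,\qquad \mbf u=\D\mbf v+\e.
\end{equation}

\begin{defn}[Well-posedness and stability]
We call $[G,\D]$ \textbf{well-posed} if, for all $\e\in\mbf L_{e,\mbf U}$ and $\f\in\mbf L_{e,\mbf V}$, Eqn.~\eqref{eqn:loop} has exactly one solution $\mbf u\in\mbf L_{e,\mbf U}$, $\mbf v\in\mbf L_{e,\mbf V}$, and this solution depends causally on $(\e,\f)$. We call it \textbf{stable}, with gain at most $C$, if in addition
\begin{equation}\label{eqn:stable}
\norm{\bmat{\mbf v\\ \mbf u}}\le C\norm{\bmat{\f\\ \e}}
\quad\text{for all }\e\in\mbf L_{\mbf U},\ \f\in\mbf L_{\mbf V}.
\end{equation}
\end{defn}

\subsection{Integral Quadratic Constraints}
A multiplier is an operator $\Psi:\mbf L_{e,\mbf V\oplus\mbf U}\to\mbf L_{e,\mbf W}$.

\begin{defn}
The operator $\D$ \textbf{satisfies the hard IQC} given by $\Psi$ and $\mcl K$ if, for all $\mbf v\in\mbf L_{e,\mbf V}$ and $T>0$,
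\begin{equation}\label{IQC:D}
q\left(P_T\Psi\bmat{\mbf v\\ \D\mbf v}\right)\ge0.
\end{equation}
\end{defn}

\subsection{Problem formulation}
We must deduce stability from~\eqref{IQC:D} and a strict opposite inequality for $G$. We read the statement of~\cite[Thm.~6]{tsp} in the way its own proof does. The margin $\varepsilon$ is positive, Inequality~\eqref{eqn:stable} is non-strict, and $G$ is bounded in the sense of Definition~\ref{def:bounded}. For causal $G$, this is the same as being bounded on $\mbf L_{\mbf U}$.

One further hypothesis has to be made explicit. The proof in~\cite{tsp} estimates $\norm{\Psi\mbf w}_T$ by $C_\Psi\norm{\mbf w}_T$, where $C_\Psi$ is the incremental bound. This presupposes $\Psi0=0$, which is a common standing convention (see, e.g.,~\cite[Sec.~II]{chen}). It holds for all linear multipliers, and hence in every application in~\cite{tsp}. Example~2 shows that no proof can do without it.

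%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Main Theorem}

In the following result, $G$, $\D$ and $\Psi$ may all be nonlinear, and $\D$ need not be bounded.

\begin{thm}[IQC theorem]\label{thm:IQC}
Let $[G,\D]$ be well-posed, with $G$ bounded by $C_G$. Let $\Psi$ be incrementally bounded by $C_\Psi$, with $\Psi0=0$, let $\mcl K$ be a bounded linear operator on $\mbf W$, and let $\varepsilon>0$. Assume the following.
\begin{enumerate}
\item $\D$ satisfies the hard IQC~\eqref{IQC:D}.
\item For all $\mbf u\in\mbf L_{e,\mbf U}$ and $T>0$,
\begin{equation}\label{IQC:G}
q\left(P_T\Psi\bmat{G\mbf u\\ \mbf u}\right)\le-\varepsilon\norm{\mbf u}_T^2.
\end{equation}
\end{enumerate}
Then $[G,\D]$ is stable, with gain at most
\begin{equation}\label{eqn:gain}
C=1+\frac{2\norm{\mcl K}C_\Psi^2\,(1+C_G^2)}{\varepsilon}.
\end{equation}
\end{thm}
\vspace{1mm}

\begin{proof}
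Let $\mbf u,\mbf v$ solve~\eqref{eqn:loop} and fix $T>0$. Put $\gamma:=(1+C_G^2)^{1/2}$, $r:=(\norm{\f}_T^2+\norm{\e}_T^2)^{1/2}$ and
\[
\mbf x:=P_T\Psi\bmat{G\mbf u\\ \mbf u},\qquad
\mbf y:=P_T\Psi\bmat{\mbf v\\ \D\mbf v}.
\]
The two arguments of $\Psi$ differ by $(\f,-\e)$, and $\Psi0=0$, so
\begin{equation}\label{eqn:sizes}
\norm{\mbf y-\mbf x}\le C_\Psi r,\qquad
\norm{\mbf x}\le C_\Psi\gamma\norm{\mbf u}_T.
\end{equation}

Let $\mbf p=\lambda\mbf y$ be the orthogonal projection of $\mbf x$ onto the span of $\mbf y$. Then $\norm{\mbf p}\le\norm{\mbf x}$ and $\norm{\mbf p-\mbf x}\le\norm{\mbf y-\mbf x}$, while $q(\mbf p)=\lambda^2q(\mbf y)\ge0$ by~\eqref{IQC:D}. Hence, by~\eqref{IQC:G} and the Cauchy--Schwarz inequality,
\begin{align}
\varepsilon\norm{\mbf u}_T^2&\le q(\mbf p)-q(\mbf x)\notag\\
&=\ip{\mbf p-\mbf x}{M_{\mcl K}\mbf p}+\ip{\mbf x}{M_{\mcl K}(\mbf p-\mbf x)}\notag\\
&\le2\norm{\mcl K}\norm{\mbf x}\norm{\mbf y-\mbf x}.\label{eqn:key}
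\end{align}
Inserting~\eqref{eqn:sizes} and cancelling $\norm{\mbf u}_T$ gives
\begin{equation}\label{eqn:u}
\norm{\mbf u}_T\le 2\varepsilon^{-1}\norm{\mcl K}C_\Psi^2\gamma\,r,
\end{equation}
which also holds if $\norm{\mbf u}_T=0$. Since $(\mbf v,\mbf u)=(G\mbf u,\mbf u)+(\f,0)$, we get $\norm{(\mbf v,\mbf u)}_T\le\gamma\norm{\mbf u}_T+r\le Cr$. Letting $T\to\infty$ proves~\eqref{eqn:stable}.
\end{proof}

\textbf{Remark:} The signals $\mbf x,\mbf y$ and the bounds~\eqref{eqn:sizes} are those of the usual graph separation argument, as in~\cite{tsp}. The new step is the passage from $\mbf y$ to $\mbf p$. Without it, one works with
\[
q(\mbf y)-q(\mbf x)\le\norm{\mcl K}\left(2\norm{\mbf x}\norm{\mbf y-\mbf x}+\norm{\mbf y-\mbf x}^2\right).
\]
The last term produces the $Br^2$ in~\eqref{eqn:old}. No sharper general estimate of $q(\mbf y)-q(\mbf x)$ can omit it, as the case $\mbf x=0$, $\mcl K=I$ shows. The projection avoids this term because it retains only the sign of $q(\mbf y)$. There is then no square to complete, no root to extract and no weight to choose.

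\textbf{Remark:} The constant also improves. With $\hat\varepsilon:=\varepsilon/(\norm{\mcl K}C_\Psi^2)$ and $k:=1+C_G\geq\gamma$, the bound on $\norm{\mbf u}_T/r$ obtained in~\cite{tsp} is
\[
\frac{1}{\sqrt{k^2+\hat\varepsilon}-k}=\frac{k+\sqrt{k^2+\hat\varepsilon}}{\hat\varepsilon},
\]
whereas~\eqref{eqn:u} gives the strictly smaller value $2\gamma/\hat\varepsilon$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Multipliers with an Offset}

Inequality~\eqref{eqn:key} does not depend on the condition $\Psi0=0$. It therefore applies to the remaining multipliers admitted by the printed statement of~\cite[Thm.~6]{tsp}.

\begin{cor}\label{cor:offset}
Assume all hypotheses of Theorem~\ref{thm:IQC} except $\Psi0=0$. Then, with $\gamma$ and $r$ as above, every solution of~\eqref{eqn:loop} satisfies, for all $T>0$,
\begin{equation}\label{eqn:offset}
\norm{\mbf u}_T\le\frac{2\norm{\mcl K}C_\Psi^2\gamma}{\varepsilon}\,r
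+\sqrt{\frac{2\norm{\mcl K}C_\Psi\norm{\Psi0}_T}{\varepsilon}\,r}.
\end{equation}
In particular, if $\Psi0$, $\e$ and $\f$ are square-integrable, then so are $\mbf u$ and $\mbf v$.
\end{cor}

\begin{proof}
The second bound in~\eqref{eqn:sizes} becomes $\norm{\mbf x}\le C_\Psi\gamma\norm{\mbf u}_T+\norm{\Psi0}_T$. Let $\alpha$ and $\beta$ be the two terms on the right of~\eqref{eqn:offset}, and let $s:=\norm{\mbf u}_T$. Then~\eqref{eqn:key} gives $s(s-\alpha)\le\beta^2$, which rules out $s>\alpha+\beta$. For the last claim, use $\norm{\mbf v}_T\le C_G\norm{\mbf u}_T+r$ and let $T\to\infty$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}

Two memoryless scalar loops mark the limits of these results. In both, $\mbf U=\mbf V=\R$, $\mbf W=\R^2$ and $\mcl K=\mathrm{diag}(1,-1)$.

\subsubsection*{Example 1}
We first show that the factor $2$ in~\eqref{eqn:gain} cannot be replaced by a smaller number. Take $\Psi=I$, $\D=I$ and $G=gI$ with $0<g<1$. The hypotheses of Theorem~\ref{thm:IQC} hold with $C_G=g$, $C_\Psi=1$ and $\varepsilon=1-g^2$, so
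\[
C=1+\frac{2(1+g^2)}{1-g^2}.
\]
For $\f=\e$, the solution of~\eqref{eqn:loop} is $\mbf u=2\e/(1-g)$ and $\mbf v=(1+g)\e/(1-g)$. The true gain is therefore at least
\[
\frac{1}{1-g}\sqrt{\frac{4+(1+g)^2}{2}}.
\]
Both expressions are asymptotic to $2/(1-g)$ as $g\to1$, which proves the claim.

\subsubsection*{Example 2}
We next show that Theorem~\ref{thm:IQC} fails if the condition $\Psi0=0$ is deleted, even for a bounded $\D$. Let
\[
h(s):=\mathrm{sign}(s)\left(\sqrt{1+s^2}-1\right).
\]
This is an increasing bijection of $\R$ with $h(0)=0$ and $0\le h'<1$. With all operations taken pointwise in time, define $G=I$,
\[
\D\mbf v=\mbf v-h(\mbf v),\qquad
\Psi\bmat{\mbf v\\ \mbf u}=\bmat{1+|\mbf u-\mbf v|\\ \sqrt{1+\mbf v^2}}.
\]
These operators are causal, and $G$ and $\D$ are bounded by $1$. The components of $\Psi$ have Lipschitz constants $\sqrt2$ and $1$, so $\Psi$ is incrementally bounded by $\sqrt3$.

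On the graph of $\D$ the two components of $\Psi$ are equal, so~\eqref{IQC:D} holds with equality. On the inverse graph of $G$ the integrand of $q$ is $1-(1+\mbf u^2)=-\mbf u^2$, so~\eqref{IQC:G} holds with $\varepsilon=1$.

Eqn.~\eqref{eqn:loop} is equivalent to $h(\mbf v)=\e+\f$ and $\mbf u=\mbf v-\f$. Its unique solution is a memoryless function of the inputs and satisfies
\[
\mbf v^2=(\e+\f)^2+2\,|\e+\f|.
\]
The right side is integrable on bounded intervals, so the loop is well-posed. Thus every hypothesis printed in~\cite[Thm.~6]{tsp} holds. However, the square-integrable inputs $\f=0$ and $\e(t)=1/(1+t)$ give $\mbf u(t)^2\ge2/(1+t)$. Hence $\mbf u$ is not square-integrable and the loop is not stable.

The same loop shows that the square root in~\eqref{eqn:offset} is needed. For $\f=0$ and $\e=\delta>0$ on $[0,1]$, taking $T=1$ gives $r=\delta$ and $\norm{\mbf u}_T\ge\sqrt{2\delta}$.

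%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We proved the hard IQC theorem for Hilbert-space-valued signals from one orthogonal projection and the Cauchy--Schwarz inequality. The hypotheses are those used in the proof in~\cite{tsp}: the two IQCs, a well-posed loop, a bounded nominal system, and an incrementally bounded multiplier which maps zero to zero. The argument gives an explicit gain whose numerical factor is optimal. For multipliers which do not map zero to zero, we showed that stability can fail and that the same projection gives a bound with an additional square-root term.

\end{document}
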